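# Exact Unlearning under Adaptive Requests using Local Anchors

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact unlearning requires that, after each insertion or deletion, a system be distributed as if it had been retrained. Efficient exact methods for general convex losses assume that the requests are fixed in advance. When requests can react to what the system releases, the only exact method known to us is retraining. We determine the gradient complexity of this adaptive problem for well-conditioned, $\mu$-strongly convex, $L$-Lipschitz losses. Let $N=L^2/(\mu e)$, the order of the cost of retraining to excess risk $e$ with SGD. Our Local-Anchor Unlearning (LAU) algorithm uses $N^{1/2+o(1)}$ gradients per request, in the worst case and in every dimension. Its entire state is exact, even against a requester who reads that state. We prove that the exponent $1/2$ is optimal for this guarantee. If only the released model must be exact and the cost is amortized, we prove that the optimal exponent in fixed dimension is $1/3$. Both algorithms build on the anchored gradient estimator of Variance-Reduced Unlearning and remove its need for added noise.

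## 1 Introduction

A deployed model receives a stream of requests to delete or add training records. *Exact* unlearning asks that each request leave the system with the distribution that training on the current dataset would produce. Retraining achieves this, and the aim is to achieve it at a lower cost.

The known savings for general convex losses come from reusing the random choices of the training run (Ullah et al., 2021; Ullah & Arora, 2023). This is valid when requests are independent of those choices. However, a user may ask for deletion because of something the model revealed. Gupta et al. (2021) showed that such *adaptive* requests can invalidate exact guarantees, and they recovered approximate ones through differential privacy. This leaves a basic question open:

> *Can exact unlearning beat retraining when requests are adaptive, and what is its optimal cost?*

We start from the Variance-Reduced Unlearning (VRU) algorithm of Van Waerebeke et al. (2026). VRU uses the old optimum as an anchor for variance reduction. It recovers the retained data's mean gradient at that anchor from the forget set, with no pass over the retained data. Since the anchor is close to the new optimum, a short run with fresh samples suffices, and fresh samples are what an adaptive requester cannot exploit. The obstacle is that the anchor remembers the deleted data. VRU masks this with Gaussian noise, so its guarantee is approximate and its cost grows with the dimension.

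**Contributions.** We construct anchors that depend only on the current dataset and remain cheap to maintain under arbitrary requests. Specifically, we:

- Propose LAU, which is exact under adaptive requests and uses $N^{1/2+o(1)}$ gradients per request in every dimension (Theorem 4.1).
- Prove that any scheme with the same guarantee on $n$ records needs $\Omega(\min\{n,\sqrt N\})$ gradients, and $\Omega(\min\{n,N\})$ if it is deterministic (Theorem 4.3).
- Prove that $\Omega(\min\{n,N^{1/3}\})$ gradients are needed even with a secret state, approximate unlearning and amortized cost (Theorem 4.4).
- Match this last bound in fixed dimension with a second exact algorithm (Theorem 4.5).

## 2 Related Works

*Efficient exact methods rely on special structure or on oblivious requests.* Models computed from a few sums can be updated by subtraction (Cao & Yang, 2015). Ginart et al. (2019) combine quantization with stored computations for $k$-means. Sharding (Bourtoule et al., 2021) applies broadly, but has no accuracy guarantee on arbitrary data. For convex risk minimization, Ullah et al. (2021) and Ullah & Arora (2023) couple the runs on neighboring datasets, and assume requests that do not depend on the run.

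*Work on adaptive requests has focused on approximate guarantees.* Gupta et al. (2021) introduced the definition that we use. Descent followed by output noise (Neel et al., 2021) makes full passes over the data and has dimension-dependent error. Chourasia & Shah (2023) point out that adaptive requests can themselves encode deleted information. That concern applies to retraining too, and we do not address it. Requesters who see the state correspond to white-box adversaries in streaming (Ajtai et al., 2022). Exactness of the state is a form of history independence (Naor & Teague, 2001).

*Existing lower bounds concern other restrictions.* They cover total-variation-stable learners (Ullah et al., 2021), methods that start at the old optimum and ignore the forget set (Van Waerebeke et al., 2025), or statistical error with unlimited computation (Regehr et al., 2026). Ours allow the learner and its stored information to be designed freely.

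*Several of our tools come from stochastic and distributed optimization.* Anchored estimators originate in SVRG (Johnson & Zhang, 2013), and one anchor per record in SAGA (Defazio et al., 2014). Our local subproblems resemble those of DANE and its network version (Shamir et al., 2014; Li et al., 2020). Our telescoping follows multilevel Monte Carlo, and our one-dimensional hard instance uses disjoint bumps as in parametric integration (Heinrich & Sindambiwe, 1999). Mavrothalassitis et al. (2024) update an anchor's gradient as records arrive and obtain an $e^{-1/3}$ cost per insertion, with no unlearning requirement. Theorem 4.5 uses the same balance of costs.

## 3 Problem Statement

There are $n$ slots, each of which is empty or holds a record with loss $\ell_i$. A dataset $S$ occupies at least $n/2$ slots, and we also write $S$ for its set of occupied slots. A *request* empties an occupied slot or fills an empty one, subject to this size constraint. Models lie in a closed convex set $\mathcal W\subset\mathbb R^d$, and
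$$\mathcal L_S(\theta)=\frac1{|S|}\sum_{i\in S}\ell_i(\theta),\qquad \theta^*=\operatorname*{argmin}_{\theta\in\mathcal W}\mathcal L_S(\theta).$$

**Assumption 3.1 (Loss regularity).** Every record's loss is $\mu$-strongly convex and $\beta$-smooth on $\mathbb R^d$, with gradient norm at most $L$ on $\mathcal W$.

We set $\kappa=\beta/\mu$. The assumption implies that $\mathcal W$ has diameter at most $D=2L/\mu$.

**Class of unlearning schemes.** A scheme consists of a learner $\mathcal A$ and an update rule. The learner produces a *state* $s_0$ from the initial dataset. The update rule maps $s_{t-1}$ and the request $u_t$ to $s_t$, and $S_t$ denotes the dataset after that request. The state contains the released model $\theta_t$ and everything else that is kept, including any random seed. States lie in a standard Borel space and all procedures are measurable.

The scheme knows which slots are occupied. It accesses losses through *queries*, each of which returns $\ell_i(\theta)$ and $\nabla\ell_i(\theta)$ for a current record or the one being deleted. It is *$e$-accurate* if, for every $S$, the model $\theta$ of $\mathcal A(S)$ satisfies $\mathbb E\,\mathcal L_S(\theta)-\mathcal L_S(\theta^*)\le e$. We write $N=L^2/(\mu e)$ and assume $N\ge2$.

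**Definition 3.2 (Adaptive unlearning).** A requester knows the losses and chooses each request from its earlier observations. Each condition below must hold almost surely, for every $t$, initial dataset and requester of the stated kind.

1. *State-exact:* the requester observes states, and the law of $s_t$ given $u_1,\dots,u_t$ is that of $\mathcal A(S_t)$.
2. *Model-exact:* the requester observes models, and the law of $\theta_t$ given $u_1,\dots,u_t$ is that of the model of $\mathcal A(S_t)$.
3. *$(\varepsilon,\delta)$-adaptive:* the requester observes models, and for all measurable $E$,
$$\mathbb P[\theta_t\in E\mid u_1,\dots,u_t]\le \exp(\varepsilon)\,\mathbb P[\text{model of }\mathcal A(S_t)\in E]+\delta .$$

Each condition implies the next. The third is the $(\varepsilon,\delta,\gamma)$-unlearning of Gupta et al. (2021) with $\gamma=0$, where $\gamma$ is the probability of an exempted set of request sequences. The first applies their conditioning to the exact unlearning of Ullah et al. (2021), which covers both the model and its metadata.

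**Update costs.** A scheme has *worst-case cost* $Q$ if it never makes more than $Q$ queries on a request. It has *amortized cost* $Q$ if, for every requester and every $t\ge n$, the first $t$ requests take at most $Qt$ queries in expectation. Initial training is counted separately.

**Notation.** We fix $\theta_{\rm init}\in\mathcal W$ and set $h_k=D2^{-k}$ for $k\in\mathbb Z$. For an array $X=(X_v)_{v\in[n]}$ of vectors, $\overline X$ is its mean and $\|X\|_n^2=\frac1n\sum_v\|X_v\|^2$. A vector is identified with a constant array.

## 4 Main Results

Section 4.1 describes LAU and Section 4.2 bounds its cost. Section 4.3 compares it with existing methods, and Section 4.4 with every possible scheme. The proofs are in the appendices.

### 4.1 Introducing the LAU Algorithm

Given anchors $a_i\in\mathcal W$, define
$$\widetilde\nabla(\theta,i)=\nabla\ell_i(\theta)-\nabla\ell_i(a_i)+\frac1{|S|}\sum_{u\in S}\nabla\ell_u(a_u),\qquad i\sim\mathrm{Unif}(S).\tag{1}$$
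This estimator is unbiased, and its variance is small when $\theta$ and the anchors are near $\theta^*$. *Anchored SGD* is projected SGD with (1), using the steps and averaging of Lemma A.1.

The sum in (1) can be stored and corrected for the terms that change. If every anchor is the old unconstrained optimum, the stored sum is zero before a deletion and equals minus the forget gradients afterwards. This is the identity behind VRU.

**Structure of the LAU algorithm.** LAU maintains anchors that are a deterministic function of the current dataset. After each request it repairs them and runs anchored SGD with fresh randomness. Moving a common anchor would invalidate every stored gradient. We therefore give each slot its own anchor, computed from few other slots.

The slots are connected by expanders. For every $n$ and $q\ge3$, there is a $q$-regular bipartite multigraph with $n$ vertices per side whose nontrivial eigenvalues have magnitude at most $2\sqrt{q-1}$ (Marcus et al., 2018). Take $q=B4^i$, with $B$ as in Algorithm 1, and normalize. This gives fixed doubly stochastic matrices $P^{(i)}$, with at most $B4^i$ nonzero entries per row and column, such that
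$$\|P^{(i)}X-\overline X\|_n\le\lambda_i\|X-\overline X\|_n,\qquad \lambda_i=2^{1-i}/\sqrt B.\tag{2}$$

**Accuracy of the anchors.** Anchors are built in levels $k=1,\dots,K$, and level $k$ has root-mean-square error at most $h_k$. Empty slots are given the loss $0$. Write $a^k_v$ for the anchors and $G^k_v=\nabla\ell_v(a^k_v)$ for their gradients. For $k\le0$, set instead $a^k_v=\theta_{\rm init}$ and $G^k_v=0$. For a lag $m\geq 1$, the anchor $a_v^k$ approximately minimizes
$$\phi^k_v(\theta)=\sum_uP^{(m)}_{vu}\big[\ell_u(\theta)-\langle G^{k-m}_u,\theta\rangle\big]+\langle z^k_v,\theta\rangle,\qquad z^k=\sum_{j=1}^{k-m}P^{(k-j)}(G^j-G^{j-1}).\tag{3}$$
The gradient of (3) is a local version of (1), in which $z^k_v$ estimates the global mean $\overline{G^{k-m}}$. Small increments $G^j-G^{j-1}$ need to be averaged over only a few neighbors.

**Algorithm 1: LAU (Local-Anchor Unlearning)**

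*Parameters:* $K=\lceil\frac14\log_2N\rceil$, $B=\lceil60\kappa K\rceil^2$, $m=\lceil\sqrt{K\log_2(6BK)}\rceil$, $I=\lceil4\kappa(K+1)\rceil$, $T=\lceil160\kappa^2N4^{-K}\rceil$.

- **Node $(k,v)$.** If $\sum_{u\in S}P^{(m)}_{vu}\ge\frac14$, obtain $a^k_v$ by $I$ projected gradient steps of size $1/\beta$ on $\phi^k_v$, starting at $\theta_{\rm init}$. Otherwise set $a^k_v=(P^{(m)}a^{k-m})_v$. Store $a_v^k$ and $G^k_v$.
- **Release.** Discard the previous model. Run $T$ steps of anchored SGD with fresh randomness, anchors $a^K$ and starting point $\overline{a^K}$.
- **Train.** Evaluate all nodes in increasing order of $k$, then release.
- **Update slot $i$.** In increasing order of $k$, re-evaluate every node whose formulas involve slot $i$, directly or through other nodes. Then release.

### 4.2 Update Cost of the LAU Algorithm

**Theorem 4.1.** *Under Assumption 3.1, LAU is state-exact and $e$-accurate. Its worst-case cost is at most $\omega\sqrt N$, and training takes at most $\omega(n+\sqrt N)$ queries, where*
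$$\omega=2^{O(\Lambda+\sqrt{\Lambda\log N})},\qquad \Lambda=\log_2(2\kappa\log_2N).$$
*In particular, if $\kappa=N^{o(1)}$, the cost is $N^{1/2+o(1)}$ uniformly in $n$ and $d$.*

**Proof sketch.** The mixing bound (2) gives error $h_k$ at level $k$. Level $k$ reads only levels at least $m$ below it, so a chain of dependencies has at most $\lceil K/m\rceil$ links. This keeps the accumulated losses subpolynomial, and one slot affects $4^{K+o(K)}$ nodes. The release takes $O(\kappa^2N4^{-K})$ steps. The two costs balance at $4^K\approx\sqrt N$. See Appendix A.1.

### 4.3 Improvement Over Existing Methods

Retraining by SGD costs $O(N)$ queries (Lacoste-Julien et al., 2012), and retraining by gradient descent costs $O(n\kappa\log(\kappa N))$. At the usual statistical accuracy, both use at least of order $n$ gradients.

**Corollary 4.2.** *For constant $\kappa$ and $e=L^2/(\mu n)$, adaptive requests can be served exactly with $n^{1/2+o(1)}$ gradients each, in every dimension.*

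The table lists the optimal costs established in this paper, for constant $\kappa\ge3$ and $N\le n\le N^{O(1)}$.

| Guarantee | Cost measure | Dimension | Optimal cost |
|---|---|---|---|
| State-exact | worst case | unrestricted | $N^{1/2+o(1)}$ |
| Model-exact, or $(1,\frac1{100})$-adaptive | amortized | fixed | $\Theta(N^{1/3})$ |

### 4.4 Comparison With Any Adaptive Method

In the next two theorems, $\kappa\ge3$, $\mathcal W$ is the centered ball of radius $L/(4\mu)$, and $n$ and $N$ exceed an absolute constant. The constants in $\Omega(\cdot)$ are absolute.

**Theorem 4.3 (Optimality of LAU).** *Let $d\ge4n^3$. Every state-exact, $e$-accurate scheme that trains with at most $2^n$ queries has worst-case cost $\Omega(\min\{n,\sqrt N\})$. If the scheme is deterministic, its worst-case cost is $\Omega(\min\{n,N\})$.*

**Proof sketch.** The dataset contains several groups of records, each holding a key to a hidden region of the other losses. If a group is inserted last, few losses can be inspected in its region. The others can then be altered there without changing the state. Exactness lets us treat each group in turn as the last one. Almost all of the hidden information can thus be altered while the state remains a possible one. From that state, two requests must still produce an accurate model, which takes many queries. See Appendix A.2.

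For constant $\kappa$, the better of LAU and retraining is therefore optimal up to a factor $N^{o(1)}$. Removing all randomness is an obvious defense against adaptivity, but it saves at most a constant factor over SGD retraining when $N\le n$.

A polynomial cost persists under much weaker requirements.

**Theorem 4.4 (Fundamental cost of adaptivity).** *For every $d\ge1$, every $(1,\frac1{100})$-adaptive, $e$-accurate scheme has amortized cost $\Omega(\min\{n,N^{1/3}\})$, whatever its training cost.*

**Theorem 4.5.** *Under Assumption 3.1, there is a model-exact, $e$-accurate scheme with amortized cost*
$$O\big(d^{5/3}\kappa^{2/3}N^{1/3}+d^3\kappa^2\log^2(nNd\kappa)\big).$$

With oblivious requests, one can subsample and retrain only when the sample is affected (Ullah et al., 2021). This costs $O(N^2/n)$ in expectation, which is $O(1)$ for $n\ge N^2$. Theorem 4.4 thus separates adaptive from oblivious unlearning by a polynomial factor.

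### 4.5 Discussion

The two lower bounds have different scopes. Theorem 4.3 uses exactness of the state, a requester who sees the state, and a worst-case cost. For model-exact schemes in unrestricted dimension, we only place the optimal exponent in $[1/3,1/2]$. Neither lower bound covers the relaxation $\gamma>0$ of Gupta et al. (2021).

## 5 Conclusion

The anchored estimator of VRU yields exact unlearning under adaptive requests once its anchors no longer depend on the history. The optimal exponent is $1/2$ for an exact and visible state, and $1/3$ for exact models in fixed dimension.

These are query complexity results, and we report no experiments. The factor $\omega$ is large at practical sizes, LAU stores $O(n\log N)$ vectors, and the dependence on $\kappa$ is not optimized. Improving that dependence is the natural route to losses that are not strongly convex.

## A Proofs of the Main Results

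### A.1 Upper bound

We begin with a standard weighted-averaging analysis of SGD, applied to (1).

**Lemma A.1.** *Suppose $\frac1{|S|}\sum_{i\in S}\|a_i-\theta^*\|^2\le R^2$, and let $x_0\in\mathcal W$ satisfy $\|x_0-\theta^*\|\le R$. Set $t_0=32\kappa^2$, $\eta_t=4/(\mu(t+t_0))$ and $x_{t+1}=\mathrm{proj}_{\mathcal W}(x_t-\eta_t\widetilde\nabla(x_t,i_t))$. Let $\hat x$ be the average of the $x_{t+1}$, $0\le t<T$, with weights $t+t_0-1$. Then*
$$\mathbb E\,\mathcal L_S(\hat x)-\mathcal L_S(\theta^*)\le\frac{20\beta^2R^2}{\mu T}.$$

*Proof.* Let $\Delta_t=\mathcal L_S(x_t)-\mathcal L_S(\theta^*)$, $r_t=\|x_t-\theta^*\|$, $g_t=\widetilde\nabla(x_t,i_t)$ and $\zeta_t=g_t-\nabla\mathcal L_S(x_t)$. Given the past, $\zeta_t$ has mean zero and
$$\mathbb E\|\zeta_t\|^2\le\mathbb E_i\|\nabla\ell_i(x_t)-\nabla\ell_i(a_i)\|^2\le2\beta^2(r_t^2+R^2).$$
Write $b=\|x_{t+1}-x_t\|$. The following three bounds come from smoothness with strong convexity, from the projection, and from Young's inequality:
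$$\Delta_{t+1}\le\langle\nabla\mathcal L_S(x_t),x_{t+1}-\theta^*\rangle-\tfrac\mu2r_t^2+\tfrac\beta2b^2,$$
$$\langle g_t,x_{t+1}-\theta^*\rangle\le\tfrac1{2\eta_t}(r_t^2-r_{t+1}^2-b^2),$$
$$-\langle\zeta_t,x_{t+1}-\theta^*\rangle\le-\langle\zeta_t,x_t-\theta^*\rangle+\eta_t\|\zeta_t\|^2+\tfrac1{4\eta_t}b^2.$$
Since $\eta_t\le\mu/(8\beta^2)$, the terms in $b^2$ have a nonpositive sum and $2\eta_t\beta^2\le\mu/4$. Hence
$$\mathbb E\Delta_{t+1}\le\tfrac\mu8(t+t_0-2)\,\mathbb Er_t^2-\tfrac\mu8(t+t_0)\,\mathbb Er_{t+1}^2+2\eta_t\beta^2R^2 .$$
Multiply by $t+t_0-1$ and sum. The right side telescopes to at most $\frac\mu8(t_0-1)t_0R^2+8T\beta^2R^2/\mu$. The weights sum to at least $\max\{T(t_0-1),T^2/2\}$. Jensen's inequality gives the bound with constant $4+16$. ∎

Next we show that the anchors are accurate on every dataset.

**Lemma A.2.** *Let $G^*_v=\nabla\ell_v(\theta^*)$. For every $S$ and $k\le K$,*
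$$\|a^k-\theta^*\|_n\le h_k,\qquad\|G^k-G^*\|_n\le\beta h_k.$$

*Proof.* For $k\le0$, the bounds follow from $D\le h_k$ and $L\le\beta h_k$. For $k\ge1$, the second follows from the first by smoothness. We prove the first by induction, using $\lambda_ih_{k-i}=2h_k/\sqrt B$ throughout.

Let $Y_v=\nabla\phi^k_v(\theta^*)$. By (3),
$$Y=P^{(m)}(G^*-G^{k-m})+\sum_{j=1}^{k-m}P^{(k-j)}(G^j-G^{j-1}).$$
The means telescope, so $\overline Y=\overline{G^*}$. The induction hypothesis gives $\|G^j-G^{j-1}\|_n\le3\beta h_j$. By (2),
$$\|Y-\overline{G^*}\|_n\le\lambda_m\beta h_{k-m}+\sum_{j=1}^{k-m}3\lambda_{k-j}\beta h_j\le\frac{6K\beta h_k}{\sqrt B}.\tag{4}$$

Call $v$ *good* if $\sum_{u\in S}P^{(m)}_{vu}\ge1/4$. Then $\phi^k_v$ is $\mu/4$-strongly convex and $\beta$-smooth. Let $\hat a_v$ be its minimizer on $\mathcal W$. The optimality conditions for $\hat a_v$ and $\theta^*$ give
$$\langle\nabla\phi_v^k(\hat a_v),\hat a_v-\theta^*\rangle\le0\le\langle\overline{G^*},\hat a_v-\theta^*\rangle.$$
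Therefore
$$\tfrac\mu4\|\hat a_v-\theta^*\|^2\le\langle\nabla\phi_v^k(\hat a_v)-Y_v,\hat a_v-\theta^*\rangle\le\langle\overline{G^*}-Y_v,\hat a_v-\theta^*\rangle,$$
so $\|\hat a_v-\theta^*\|\le\frac4\mu\|Y_v-\overline{G^*}\|$. Projected gradient descent gives $\|a^k_v-\hat a_v\|\le(1-\frac1{4\kappa})^ID\le h_k/2$. With (4),
$$\|\mathbf 1_{\rm good}(a^k-\theta^*)\|_n\le\Big(\frac12+\frac{24\kappa K}{\sqrt B}\Big)h_k.$$

The array $\mathbf 1_S$ has mean at least $1/2$ and variance at most $1/4$. By (2) and Chebyshev's inequality, the remaining *bad* slots form a fraction at most $4\lambda_m^2$. Thus
$$\|\mathbf 1_{\rm bad}(a^k-\theta^*)\|_n\le\|P^{(m)}a^{k-m}-\overline{a^{k-m}}\|_n+2\lambda_m\|\overline{a^{k-m}}-\theta^*\|\le3\lambda_mh_{k-m}=\frac{6h_k}{\sqrt B}.$$
The two bounds sum to at most $h_k$, because $\sqrt B\ge60\kappa K$. ∎

It remains to count the nodes affected by a request.

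**Lemma A.3.** *For $1\le k\le K$, at most $4^{k+m}(6BK)^{\lceil k/m\rceil}$ nodes of level $k$ depend on any given slot.*

*Proof.* Let $M_k$ be this number, with $M_0=0$. Node $(k,v)$ reads slot $v$ and the slots $u$ with $P^{(m)}_{vu}>0$. The only nodes it reads are $(j,u)$ and $(j-1,u)$ with $1\le j\le k-m$ and $P^{(k-j)}_{vu}>0$. Column sparsity gives
$$M_k\le1+B4^m+\sum_{j=1}^{k-m}B4^{k-j}(M_j+M_{j-1})\le2B4^m+5B\sum_{j=1}^{k-m}4^{k-j}M_j.$$
Hence $4^{-k}M_k\le B4^m+5BK\max_{1\le j\le k-m}4^{-j}M_j$, where an empty maximum is zero. Induction on $\lceil k/m\rceil$ concludes. ∎

*Proof of Theorem 4.1.* Nodes that do not depend on the modified slot keep their correct values. After an update, the table therefore equals the one that training computes on the new dataset. The model is drawn from this table with fresh randomness. Given the entire past and the request, $s_t$ thus has the law of $\mathcal A(S_t)$. This proves state-exactness.

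By Lemma A.2 and $|S|\ge n/2$, Lemma A.1 applies with $R^2=2h_K^2$. The expected excess risk is at most $160\kappa^2L^24^{-K}/(\mu T)\le e$.

A node takes at most $2IB4^m$ queries. By Lemma A.3, a request takes at most
$$2KIB\cdot4^K\cdot16^m(6BK)^{K/m+1}+2T$$
queries. We have $\sqrt N\le4^K\le4\sqrt N$. The quantities $K$, $I$, $B$ and $\kappa$ are all $2^{O(\Lambda)}$. The choice of $m$ gives $16^m(6BK)^{K/m}=2^{O(\sqrt{K\Lambda})}$. This proves the update bound. Training takes at most $2nKIB4^m+2T$ queries. ∎

### A.2 Lower bounds

Both proofs use adaptivity through the following lemma.

**Lemma A.4.** *Fix an initial dataset and a request sequence. For a state-exact scheme, $s_t$ has the law of $\mathcal A(S_t)$ and is independent of $(s_0,\dots,s_{t-1})$. For an $(\varepsilon,\delta)$-adaptive scheme, the inequality of Definition 3.2 holds conditionally on any event of positive probability determined by $\theta_0,\dots,\theta_{t-1}$.*

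*Proof.* Let $H$ be an event of positive probability determined by the observations before time $t$. Consider the requester who follows the fixed sequence, except that it makes a different request at time $t$ if $H$ fails. Conditioning on its first $t$ requests being the fixed ones is the same as conditioning on $H$. Apply Definition 3.2. ∎

**Normalization.** We work on the unit ball with $(\mu,\beta,L)=(\frac12,\frac32,2)$, so that $e=8/N$. The map $\ell\mapsto\frac{L^2}{8\mu}\ell(4\mu\,\cdot/L)$ gives the general case and preserves $N$. In these units, the excess risk of $\theta$ is at least $\frac14\|\theta-\theta^*\|^2$.

Fix a smooth function $\chi$ that equals $1$ on $[0,\frac18]$ and $0$ on $[\frac14,\infty)$, and set
$$\Phi_\xi(z)=\chi(\|z\|^2)\langle\xi,z\rangle.$$
This function is linear for $\|z\|^2\le1/8$. It vanishes, together with its gradient, for $\|z\|\ge1/2$. Its Hessian is
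$$(4\chi''zz^\top+2\chi'\mathrm{Id})\langle\xi,z\rangle+2\chi'(z\xi^\top+\xi z^\top).$$
Hence there is an absolute $c\in(0,\frac18]$ such that $c\|\nabla^2\Phi_\xi\|\le\frac12$ whenever $\|\xi\|\le2$, in every dimension. Coordinates not used below enter each loss only through $\frac12\|\theta\|^2$.

*Proof of Theorem 4.3.* Suppose the worst-case cost is at most an integer $Q$ with $1\le Q\le n/16$. If there is no such $Q$, we are done. Set
$$n'=\lceil n/2\rceil,\quad J=4Q,\quad r=\Big\lfloor \frac n{8Q}\Big\rfloor,\quad h=\frac r{n'+Jr},\quad p=8n^2.$$
Then $n'+Jr\le n$, $\frac1{16Q}\le h\le\frac1{4Q}$, $J\le n/4$ and $2Jp\le d$.

**Step 1: the instances.** Write $\theta=(x_j,y_j)_{j\le J}$ with $x_j,y_j\in\mathbb R^p$. By the Gilbert–Varshamov bound, there is a set $\mathcal V$ of at least $\exp(p/8)=\exp(n^2)$ unit vectors in $\mathbb R^p$ with pairwise distances at least $1$. Draw keys $v_1,\dots,v_J$ independently and uniformly from $\mathcal V$.

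For $i\le n'$ and $j\le J$, let $\xi_{ij}=g_j+w_{ij}$, where all the $g_j$ and $w_{ij}$ are $\mathcal N(0,\mathrm{Id}/p)$, independent of each other and of the keys. Call $\xi$ *valid* if every $\|\xi_{ij}\|\le2$. By the chi-square tail bound, $\xi$ is invalid with probability at most $nJ\exp(-p/8)<0.1$.

For a mask $M\in\{0,1\}^{n'\times J}$, the dataset $S(v,\xi,M)$ has two kinds of records, in fixed slots.

- For each $j$, there are $r$ *key records of type $j$*, with loss $\frac12\|\theta\|^2-\langle v_j,x_j\rangle$.
- There are $n'$ *carriers*, with losses
$$\ell_i(\theta)=\tfrac12\|\theta\|^2-ch^2\sum_jM_{ij}\,\Phi_{(0,\xi_{ij})}\big(x_j/h-v_j,\;y_j/h\big).$$

For valid $\xi$, a carrier's perturbation has a block-diagonal Hessian of norm at most $1/2$ and zero gradient at the origin. Assumption 3.1 therefore holds. The minimizer is
$$x_j^*=hv_j,\qquad y^*_j=\frac{ch}{n'+Jr}\sum_iM_{ij}\xi_{ij}.\tag{5}$$
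Indeed, $\|y_j^*/h\|\le1/4$, so each $\Phi$ is linear near this point and the gradient of the empirical risk vanishes. The point is feasible because its squared norm is at most $\frac{17}{16}Jh^2<1$.

Let $\mathcal M_j$ be the set of masks whose first $j$ columns each have at most $n/8$ zeros and whose other columns are zero. Thus $\mathcal M_0=\{0\}$.

A *refresh* deletes one fixed key record and reinserts it. It makes at most $q=2Q$ queries. We define it for arbitrary states and arbitrary $\xi$ by cutting it off after $q$ queries. Call a state *$M$-accurate* if a refresh from it, with the losses of $S(v,\xi,M)$, returns a model with $\mathbb E\|y-y^*\|^2\le4e$. Here $y^*$ is given by (5), and the expectation is over the refresh's randomness. Let $Z(v,\xi)$ be the set of states that are not $M$-accurate for any $M\in\mathcal M_J$.

**Step 2: a state trained with the zero mask is rarely in $Z$.** Fix a valid $\xi$ and define
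$$\pi_j=\max_{M\in\mathcal M_j}\mathbb P_{v,\mathcal A}\big[\mathcal A(S(v,\xi,M))\in Z(v,\xi)\big].$$
By Lemma A.4, the result of a refresh is independent of the starting state and has the law of a fresh training run. By $e$-accuracy, $\mathcal A(S(v,\xi,M))$ is then almost surely $M$-accurate. Hence $\pi_J=0$.

Now take $M\in\mathcal M_{j-1}$. Train without the key records of type $j$, and then insert those $r$ records. By exactness, the final state has the law of $\mathcal A(S(v,\xi,M))$.

Column $j$ of $M$ is zero, so the training run is independent of $v_j$. For each query, at most one element of $\mathcal V$ is at distance less than $1/2$ from $x_j/h$. Therefore, except with probability $2^n\exp(-n^2)$, every training query satisfies
$$\|x_j/h-v_j\|\ge1/2.\tag{6}$$

Let $X$ be the set of carriers queried during the insertions, so that $|X|\le rQ\le n/8$. For any fixed set $U$ of at most $n/8$ carriers, let $M^U\in\mathcal M_j$ be obtained from $M$ by setting column $j$ to $1$ outside $U$. Suppose that (6) holds throughout training and that $X=U$. Then the same procedure with mask $M^U$ and the same randomness receives the same answers, and so ends in the same state. Unconditionally, the procedure with mask $M^U$ has the law of $\mathcal A(S(v,\xi,M^U))$, again by exactness. Summing over $U$ gives
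$$\pi_{j-1}\le2^n\exp(-n^2)+2^n\pi_j .$$
Consequently $\pi_0\le J2^{nJ}\exp(-n^2)<0.1$. Averaging over $\xi$, the state $s=\mathcal A(S(v,\xi,0))$ satisfies
$$\mathbb P[s\in Z(v,\xi)]<0.2.\tag{7}$$

**Step 3: if $Q$ is small, that state is almost always in $Z$.** The zero mask hides $\xi$, so $(s,v)$ is independent of $\xi$. Fix $s$, $v$ and $M\in\mathcal M_J$. Whenever the refresh queries carrier $i$, reveal the whole row $(\xi_{ij})_j$ to it.

Condition on the refresh's randomness and on the $q'\le q$ revealed rows. The $g_j$ are then independent Gaussians with covariance $\mathrm{Id}/((q'+1)p)$. The unrevealed $w_{ij}$ keep their prior law and remain independent of the $g_j$. Each column of $M$ has at least $n/2-n/8-2Q\ge n/4$ ones in unrevealed rows. By (5), $y^*\in\mathbb R^{Jp}$ is conditionally Gaussian with covariance at least $\sigma^2\mathrm{Id}$, where
$$\sigma^2=\frac{c^2h^2}{16(q+1)p},\qquad Jp\,\sigma^2\ge\frac{c^2}{1024\,Q(q+1)}.$$

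A Gaussian in $\mathbb R^k$ with such a covariance has density at most $(2\pi\sigma^2)^{-k/2}$. A ball of radius $R$ has volume at most $(2\pi\exp(1)R^2/k)^{k/2}$. Any ball of squared radius $k\sigma^2/11$ thus has probability at most $2^{-k}$.

Suppose that $e\le c^2/(10^5Q(q+1))$. Then $8e\le Jp\sigma^2/11$, so the refresh achieves $\|y-y^*\|^2\le8e$ with probability at most $2^{-Jp}$. When $s$ is $M$-accurate, it does so with probability at least $1/2$, by Markov's inequality. Hence $\mathbb P_\xi[s\text{ is }M\text{-accurate}]\le2^{1-Jp}$. A union bound over the masks gives
$$\mathbb P[s\notin Z(v,\xi)]\le2^{nJ+1-Jp}<0.1,$$
which contradicts (7).

We conclude that $Q(q+1)>c^2/(10^5e)$. Since $q=2Q$, this gives $Q=\Omega(\sqrt N)$. For a deterministic scheme, replace the refresh by the procedure that returns the model already stored in the state. The argument then applies with $q=0$ and gives $Q=\Omega(N)$. ∎

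*Proof of Theorem 4.4.* The idea is that $k$ adaptively valid releases give an estimate with failure probability $\exp(-k)$, and such confidence requires many queries. Set
$$k=\max\big\{4,\lceil n(4800e/c^2)^{1/3}\rceil\big\},\quad J=\Big\lfloor \frac n{2k}\Big\rfloor,\quad h=\frac k{2n},\quad \rho=4\sqrt{k/n}.$$
For $n$ and $N$ above an absolute constant, $k\le n/64$, so $\rho\le1/2$.

**The instance.** Let $n'=\lceil n/2\rceil$ and $b_j=jk/(n'+jk)$ for $1\le j\le J$. These points lie in $[0,1/2]$ and are at least $h$ apart. For signs $\sigma_{ij}$, define $n'$ carriers by
$$\ell_i(x)=\tfrac12x^2-ch^2\sum_{j=1}^J\Phi_{\sigma_{ij}}\big((x-b_j)/h\big).$$
The intervals $|x-b_j|<h/2$ are disjoint. Hence Assumption 3.1 holds, and a query depends on at most one sign. A *driver* is a record with loss $\frac12x^2-x$.

Start from $n'+1$ records with loss $\frac12x^2$, so that training reveals nothing about the signs. Replace $n'$ of them by the carriers, one at a time, and delete the last. Then, for $j=1,\dots,J$, insert $k$ drivers to reach a dataset $S^j$, and delete and reinsert one driver $k$ times. This sequence has between $n$ and $3n$ requests. The reinsertions release $k$ models for $S^j$, whose minimizer is
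$$b_j+\frac{ch}{|S^j|}\sum_i\sigma_{ij}.$$

**Exponential confidence.** Fix signs with $|\sum_i\sigma_{ij}|\ge n'\rho/2$. Call a model for $S^j$ *wrong* if it is not strictly on the same side of $b_j$ as the minimizer. A wrong model has excess risk at least
$$\tfrac14(ch\rho/4)^2=\frac{c^2k^3}{16n^3}\ge300e.$$
A freshly trained model is therefore wrong with probability at most $1/300$. By Lemma A.4, each released model is wrong with probability at most $\exp(1)/300+1/100\le1/50$, conditionally on any event about the earlier ones. So at least half of the $k$ models are wrong with probability at most $2^k50^{-k/2}\le\exp(-k)$.

**Counting queries.** Under $\mathbb P_0$, let all signs be independent with mean $-\rho$. Under $\mathbb P_j$, change the mean in column $j$ to $+\rho$. Let $E_j$ be the event that at least half of the $k$ models for $S^j$ are at most $b_j$.

By Hoeffding's inequality, the column sum fails to have its expected sign and magnitude at least $n'\rho/2$ with probability at most $\exp(-n'\rho^2/8)\le\exp(-k)$. Hence
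$$\mathbb P_0(E_j)\ge1-2\exp(-k),\qquad\mathbb P_j(E_j)\le2\exp(-k).$$

Let $Q_j$ count the carrier queries with $|x-b_j|<h/2$. A sign in column $j$ contributes relative entropy $\rho\ln\frac{1+\rho}{1-\rho}\le3\rho^2$. The chain rule and data processing give
$$3\rho^2\,\mathbb E_0Q_j\ge\mathbb P_0(E_j)\ln\frac1{\mathbb P_j(E_j)}-\ln2\ge\frac k2,$$
where the last step uses $k\ge4$. Thus $\mathbb E_0Q_j\ge n/96$ for every $j$.

Summing over the disjoint intervals, some fixed choice of signs forces at least $Jn/96$ queries in expectation. The amortized cost is at least $J/288=\Omega(\min\{n,N^{1/3}\})$. ∎

## B Run-Time Improvements in Low Dimension

We now prove Theorem 4.5. The scheme reruns its learner with fresh randomness after every request. The learner uses common anchors that are rounded to grids, so its full gradients are usually available from earlier runs. As in VRU, the gradient of the modified record suffices to correct them.

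We first recall a shifted-grid argument (cf. Chan, 1998). Roundings of this kind also underlie list replicability (Dixon et al., 2023).

**Lemma B.1.** *For every $r>0$, there is a map $\mathrm{rd}_r:\mathbb R^d\to\mathbb R^d$ that moves each point by at most $9d^{3/2}r$ and takes at most $d+1$ values on any ball of radius $2r$.*

*Proof.* Let $s=9(d+1)r$. For $j=0,\dots,d$, consider the cubic grid whose walls lie at $s(\mathbb Z+\frac j{d+1})$ in each coordinate. Call a grid *safe* for $x$ if every coordinate of $x$ is at distance at least $\frac s{2(d+1)}=4.5r$ from its walls.

Each coordinate makes at most one grid unsafe, so a safe grid exists. Map $x$ to the center of its cell in the first safe grid. This moves $x$ by at most $s\sqrt d/2\le9d^{3/2}r$. Two points within distance $4r$ that select the same grid lie in the same cell. ∎

**The learner.** Set $K=\lceil\frac13\log_2(\kappa^2d^2N)\rceil$, $\zeta=1/(4nN(K+1)^2)$ and $a_0=\theta_{\rm init}$. For $k=1,\dots,K$:

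1. Perform $\Theta(\log(1/\zeta))$ independent runs of anchored SGD. Each has $\Theta(\kappa^2d^3)$ steps and uses $a_{k-1}$ as its common anchor and starting point.
2. Let $x_k$ be the first result that has more than half of the results within distance $2h_k/3$. If there is none, take the first result. This is the confidence boosting of Nemirovski & Yudin (1983).
3. Set $a_k=\mathrm{proj}_{\mathcal W}(\mathrm{rd}_{h_k}(x_k))$.

Finally, release the result of $\Theta(\kappa^2d^34^{-K}N)$ steps of anchored SGD, with $a_K$ as anchor and starting point. All implicit constants are sufficiently large absolute constants.

**The update.** Each level $k=0,\dots,K$ has a cache of pairs $(a,\sum_{i\in S}\nabla\ell_i(a))$. The cache is emptied every $\tau_k=\lceil n2^{-k}\rceil$ requests, and we call these periods *epochs*. On a request, add or subtract the modified record's gradient in every cached pair. Then rerun the learner with fresh randomness, computing and caching any full gradient that is missing.

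*Proof of Theorem 4.5.* Cached sums are exact, so the caches affect only the cost. The scheme is therefore model-exact.

**Accuracy.** Suppose that $\|a_{k-1}-\theta^*\|\le10d^{3/2}h_{k-1}$, which holds for $k=1$. By Lemma A.1, strong convexity and Markov's inequality, each run in step 1 ends within $h_k/3$ of $\theta^*$ with probability at least $0.9$. With probability at least $1-\zeta$, more than half of them do.

In that case, the majority around $x_k$ exists and contains one of these results, so $\|x_k-\theta^*\|\le h_k$. Lemma B.1 then gives $\|a_k-\theta^*\|\le10d^{3/2}h_k$.

Call an execution of the learner *successful* if this happens at every level. Whatever the past, it is unsuccessful with probability at most $K\zeta$. Given success, Lemma A.1 bounds the expected excess risk by $e/2$. Failure contributes at most $K\zeta LD=2K\zeta Ne\le e/2$.

**Cost.** Let $S'=S\cup\{z\}$, and let $\theta$ and $\theta'$ be the minimizers for $S$ and $S'$. Strong convexity and the two optimality conditions give
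$$\mu|S'|\,\|\theta-\theta'\|^2\le\langle\nabla\ell_z(\theta),\theta-\theta'\rangle.$$
A request therefore moves the minimizer by at most $D/n$. Within an epoch of level $k$, the minimizer stays within $(\tau_k-1)D/n\le h_k$ of its first position.

For $k\geq1$, all points $x_k$ from successful executions in that epoch thus lie in one ball of radius $2h_k$. By Lemma B.1, they create at most $d+1$ cache entries. Level $0$ has a single anchor, and an unsuccessful execution creates at most $K+1$ entries in total.

An entry takes at most $n$ queries to create and at most $\tau_k\le n$ to maintain. Over $t\ge n$ requests, the expected cost of the caches is at most
$$2n(d+1)\sum_{k=0}^K\Big(\frac{t2^k}n+1\Big)+2n(K+1)K\zeta(t+1)=O(t\,d\,2^K).$$
Adding the SGD runs, the amortized cost is
$$O\big(d2^K+\kappa^2d^34^{-K}N+\kappa^2d^3K\log(1/\zeta)\big).$$
Substituting $2^K=\Theta((\kappa^2d^2N)^{1/3})$ completes the proof. ∎
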